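\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\td}{trdeg}

\title{When Does a Matching Determine Its Kernel?\\ A Sharp Threshold for Inverse Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Ye, Zhou and Zha proved that an entropic transport plan determines its cost when the cost is a distance matrix. They left uniqueness open for the model they actually fit, the kernel cost $f(U^TAV)$ between $m$ user types with $p$ features and $n$ item types with $q$ features. We find the threshold for uniqueness for sigmoid and exponential kernels, and more generally for every $f$ that is rational in an exponential and has no critical point. Let $m>p\ge2$ and $n>q\ge2$. If $mq+np>3pq+\max(p,q)$ and $(m-1)(n-1)\ne2pq$, then for almost all profiles one plan determines the interaction matrix $A$, whatever $A$ is. If $mq+np<3pq+\max(p,q)$, uniqueness fails on an open set of profiles. The transition thus lies near the line $m/p+n/q=3$, beyond the hyperbola $mn=2pq$ suggested by counting parameters. The proof combines the Ax--Schanuel theorem with a counting inequality for tensor products of subspaces.
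\end{abstract}

\section{Introduction}

Inverse optimal transport explains an observed matching, such as a table of marriages or hires, by a cost under which the matching is optimal. Li et al.\ \cite{li} model the cost of pairing a user $u_i\in\R^p$ with an item $v_j\in\R^q$ as $f(u_i^TAv_j)$. They read the fitted matrix $A$ as a description of preferences and use it to predict matchings of new profiles. Both uses presuppose that the data determine $A$. Their uniqueness result \cite[Proposition 1]{li} covers distance matrices, which require both sides to be indexed by the same points. For kernel costs they expect that several costs may explain one matching.

Two things make this question difficult. A plan reveals the cost only up to row and column offsets, and since the offsets sit outside $f$, inverting $f$ does not give a linear problem. Moreover, the $mn$ cells of the table are built from only $m+n$ profiles, so they are not independent generic measurements.

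The dependence between cells changes the answer. A plan with given marginals carries $(m-1)(n-1)$ numbers, and a pair of competing matrices has $2pq$ entries. One would therefore expect uniqueness once $(m-1)(n-1)>2pq$. For $p=q=100$ and $m=n$ this suggests $143$ types. For the sigmoid kernel the correct number is $151$. Below it, two interaction matrices can give identical costs to some users while shifting each of the other users' costs by a constant.

Our main result, Theorem~\ref{thm:main}, locates this threshold exactly, apart from sizes at which a dimension count is an equality. Like the result of \cite{li}, it concerns injectivity on the entire parameter space. We assume no rank, sparsity, norm or genericity condition on $A$, and the two sides may have different sizes and different feature spaces.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:background} collects the tools. Section~\ref{sec:main} states the threshold and some complements, and Section~\ref{sec:proof} derives it. Three technical lemmas are proved in the appendices.

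\section{Related Work}\label{sec:related}

\subsection{Inverse Optimal Transport}
Dupuy et al.\ \cite{dupuy} estimate bilinear costs, and Andrade et al.\ \cite{andrade} study sparse recovery of linearly parametrized costs. Chiu et al.\ \cite{chiu} describe all costs compatible with one entropic plan. Bao et al.\ treat Bregman regularization \cite{bao1} and multiple observed plans with a convex set of costs \cite{bao2}. Without regularization, Gonz\'alez-Sanz et al.\ \cite{gonzalez} study identifiability on finite spaces, and Peyr\'e et al.\ \cite{peyre} identify a bilinear cost up to scale from one smooth coupling.

The closest result to ours is that of Dong et al.\ \cite{dong}. For costs that are linear in the parameter, they prove global injectivity under a rank condition on the features modulo offsets. Such a condition does not decide injectivity for a nonlinear $f$, which is the case treated here.

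\subsection{Generic Measurements}
Sontag \cite{sontag} proved that $2k+1$ generic experiments suffice for an analytic model with $k$ parameters. The finite witness theorem \cite{amir} extends this principle, and \cite{grohs} applies it to $\tanh$ networks. These results need freely chosen experiments. With disjoint $2\times2$ subtables as experiments, they ask for $4pq+2$ types on each side. A more economical application, Proposition~\ref{prop:poly} below, needs $5p+3$ types in total when $p=q$. We show that $3p+2$ suffice and $3p$ do not.

\subsection{Functional Transcendence}
Our main outside tool is Ax's theorem \cite{ax}. The idea of using it to trace unexpected solutions of exponential equations back to rational linear relations is due to Zilber \cite{zilber}; see also \cite{kirby}. We also use the standard degeneration of a subspace to its initial subspace. Our work lies in excluding all such relations on a product grid and in constructing real solutions below the threshold.

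\section{Background and Preliminaries}\label{sec:background}

\subsection{Regularized Optimal Transport}
Fix $\lambda>0$ and strictly positive probability vectors $\mu\in\R^m$, $\nu\in\R^n$. The plan $\pi^\lambda(C,\mu,\nu)$ minimizes $\langle\pi,C\rangle+\lambda^{-1}\sum\pi_{ij}(\log\pi_{ij}-1)$ over the couplings of $\mu$ and $\nu$. It is the only coupling of the form $\pi_{ij}=e^{\lambda(a_i+b_j-C_{ij})}$. Hence two costs have the same plan exactly when their difference lies in
\[
\G=\{a\one^T+\one b^T: a\in\R^m,\ b\in\R^n\};
\]
see \cite{chiu}. Let $U\in\R^{p\times m}$ and $V\in\R^{q\times n}$ have columns $u_i$ and $v_j$, and let $C(A)=f(U^TAV)$, with $f$ applied entrywise. We call $(U,V)$ \emph{identifying} if $A\mapsto\pi^\lambda(C(A),\mu,\nu)$ is injective on $\R^{p\times q}$. Equivalently,
\begin{equation}\label{eq:collision}
f(U^TBV)-f(U^TAV)\in\G
\end{equation}
has no solution with $A\ne B$. This property does not depend on $\lambda,\mu,\nu$.

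\subsection{The Ax--Schanuel Theorem}
Call analytic functions \emph{$\Q$-independent} if no nontrivial rational linear combination of them is constant. Ax's theorem \cite[Theorem 3]{ax} states that $\Q$-independent analytic germs $z_1,\dots,z_\ell$ in variables $\theta_1,\dots,\theta_k$ satisfy
\[
\td_\C\C(z,e^z)\ge\ell+\operatorname{rank}(\partial z_i/\partial\theta_j).
\]
We use it in the form
\begin{equation}\label{eq:ax}
\td_\C\C(\theta,z,e^z)\ge\ell+k.
\end{equation}
To deduce this, append to $z$ the functions $c_j\theta_j$, with each $c_j\in\C$ chosen outside a countable set so that $\Q$-independence is kept. Ax's bound becomes $\ell+2k$, and discarding the $k$ functions $e^{c_j\theta_j}$ lowers the transcendence degree by at most $k$.

\section{Identifying the Interaction Matrix}\label{sec:main}

\subsection{The Threshold}
Call $f$ \emph{admissible} if $f(t)=R(e^{\gamma t})$, where $\gamma\neq0$ is real, $R$ is a real rational function with no pole in $(0,\infty)$, and $f'$ has no real zero. Examples are the sigmoid kernel $\tanh(\gamma t+c)$, the logistic function, the exponential and $\sinh$. Put
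\[
\Theta=mq+np-3pq-\max(p,q).
\]

\begin{theorem}\label{thm:main}
Let $f$ be admissible, $m>p$ and $n>q$.
\begin{enumerate}
\item[(a)] If $\Theta>0$ and $(m-1)(n-1)\ne2pq$, then Lebesgue-almost every $(U,V)$ is identifying.
\item[(b)] If $\Theta<0$ and $p,q\ge2$, there is a nonempty open set of pairs $(U,V)$ none of which is identifying.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

The assumptions $m>p$ and $n>q$ are necessary for every $f$. If $m\le p$, some $w\ne0$ makes $u_i^Tw$ independent of $i$, and then all matrices $A=wz^T$ have the same plan. The case $n\le q$ is symmetric.

For $p=q\ge2$, part (b) applies when $m+n\le3p$. Part (a) applies when $m+n\ge3p+2$, unless $\{m,n\}=\{p+1,2p+1\}$. For the feature dimensions $p=10$, $q=8$ simulated in \cite{li}, and $m=n$, almost all profiles are identifying for a sigmoid kernel if and only if $m\ge14$.

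\subsection{Noisy Matchings}
Let $\Pi$ be the orthogonal projection onto $\G^\perp$. Li et al.\ bound the error of a learned cost from below in terms of $\|\Pi(\log\hat\pi-\log\pi_0)\|_F$. Injectivity gives an upper bound on the error in $A$ in terms of the same quantity, which is unchanged by any positive rescaling of the rows and columns of $\hat\pi$.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}(a), for almost every $(U,V)$ and every closed ball $\mathcal A\subset\R^{p\times q}$ there are $c,\vartheta>0$ with the following property. Let $\pi_0$ be a plan with cost $C(A_0)$, $A_0\in\mathcal A$, let $\hat\pi$ be any positive matrix, and let $\hat A$ minimize $\|\Pi(\lambda C(A)+\log\hat\pi)\|_F$ over $\mathcal A$. Then
\[
\|\hat A-A_0\|_F\le c\,\|\Pi(\log\hat\pi-\log\pi_0)\|_F^{\vartheta}.
\]
\end{corollary}
\begin{proof}
The analytic function $\|\Pi(C(A)-C(B))\|_F^2$ vanishes only where $A=B$. By the \L ojasiewicz inequality \cite{bm}, on $\mathcal A\times\mathcal A$ it is at least a positive multiple of a power of $\|A-B\|_F$. Since $\Pi\log\pi_0=-\lambda\Pi C(A_0)$, minimality gives $\lambda\|\Pi(C(\hat A)-C(A_0))\|_F\le2\|\Pi(\log\hat\pi-\log\pi_0)\|_F$.
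\end{proof}

\subsection{Special Profiles and Polynomial Kernels}
Two elementary propositions delimit the theorem. The first is a sign argument of the kind used in \cite{muller}. It contains \cite[Proposition 1]{li}. It also shows that the open set in (b) cannot have full measure, because its condition (ii) holds on a nonempty open set of profiles whenever $m>p$ and $n>q$.

\begin{proposition}
Let $f$ be strictly increasing. The map $X\mapsto\pi^\lambda(f(X),\mu,\nu)$ is injective (i) on symmetric matrices with zero diagonal, and (ii) on $\{U^TAV: A\in\R^{p\times q}\}$, provided $Ux=0$ and $Vy=0$ for some strictly positive vectors $x,y$.
\end{proposition}
\begin{proof}
Suppose $g=f(Y)-f(X)\in\G$. In case (i), $g$ is symmetric with zero diagonal, so $b=-a$ and then $g=0$. In case (ii), $\sum x_iy_jg_{ij}(Y_{ij}-X_{ij})=0$, and each term is positive unless $X_{ij}=Y_{ij}$.
\end{proof}

The second shows that polynomial kernels can have a different threshold.

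\begin{proposition}\label{prop:poly}
(i) If $f$ is analytic on $\R$, $f'(0)\ne0$, $m\ge4p+2$ and $n>q$, then almost every $(U,V)$ is identifying. (ii) If $f(t)=(\gamma t+c)^d$ with $\gamma\neq0$ and $d$ even, $p<m<2p$ and $q<n<2q$, then almost no $(U,V)$ is identifying.
\end{proposition}
\begin{proof}
(i) For an analytic family of functions with $k$ parameters, almost every choice of $k+1$ points has the property that any member vanishing at these points vanishes identically \cite{sontag,amir}. Apply this to
$u\mapsto f(u^Tw_1)-f(u^Tw_2)-f(u^Tw_3)+f(u^Tw_4)-c$, with $k=4p+1$. By \eqref{eq:collision}, the member with $(w_1,\dots,w_4)=(Bv_j,Av_j,Bv_1,Av_1)$ and a suitable $c$ vanishes identically. Its gradient at $0$ gives $(B-A)(v_j-v_1)=0$ for all $j$. Thus $A=B$ if the $v_j$ affinely span $\R^q$.

(ii) Choose $M=wz^T\ne0$ with $w$ orthogonal to $p-1$ users and $z$ orthogonal to $q-1$ items. The other users are linearly independent, as are the other items. So some $A$ has $u_i^TAv_j=-c/\gamma-u_i^TMv_j/2$ on the rectangle they form. Then $C(A+M)=C(A)$.
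\end{proof}

\section{Derivation of the Threshold}\label{sec:proof}

Rescaling $A$ and replacing $f$ by $-f$ do not affect \eqref{eq:collision}, so we assume $f(t)=R(e^t)$ and $f'>0$. Put $\alpha=m-p\ge1$ and $\beta=n-q\ge1$.

\subsection{Uniqueness for $\Theta>0$}
The hypotheses of (a) give
\begin{equation}\label{eq:H}
\frac\alpha p+\frac{\beta-1}q>1,\qquad \frac{\alpha-1}p+\frac\beta q>1,\qquad (m-1)(n-1)>2pq.
\end{equation}
The first two restate $\Theta>0$. For the third, suppose $p\le q$ and write $r=\alpha-1$, $r'=\beta-1$, so that $rq+r'p\ge pq-p+1$. It is enough to show that $(m-1)(n-1)-2pq=rq+r'p+rr'-pq$ is nonnegative. This is clear if $r\ge p$, and if $r=0$ then $r'\ge q$. Otherwise $r'\ge p-r$, so $rr'\ge p-1$.

Suppose the non-identifying pairs do not form a null set. The solutions $(U,V,A,B)$ of \eqref{eq:collision} with $A\neq B$ form a countable union of analytic manifolds \cite{bm}. By Sard's theorem, the projection to $(U,V)$ is a submersion at some point of one of them. We obtain analytic germs $A(U,V)\ne B(U,V)$ solving \eqref{eq:collision}.

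We work in the field of meromorphic germs at that point. It contains the field $K=\C(U,V)$ of rational functions in the entries of $U$ and $V$. Set
\[
X=U^TAV,\qquad Y=U^TBV,\qquad \Delta=Y-X\ne0,\qquad g=f(Y)-f(X).
\]
Since $f$ is injective on $\R$, the entries of $g$ and $\Delta$ vanish identically on the same set $Z$ of cells. Let $S$ be its complement, ordered row by row. Define $T\subset S$ to consist of
\begin{itemize}
\item the leftmost cell of row $1$ carrying each nonzero value that $g$ takes in that row;
\item the first cell of every other row that does not meet $Z$.
\end{itemize}
Since $g_{ij}=g_{ij'}+g_{1j}-g_{1j'}$, each $g_e$ with $e\in S\setminus T$ is an integer combination of entries of $g$ at earlier cells of $S$. Also $T\ne S$, because $\Delta$ has at least $\alpha+1$ nonzero rows, each with at least $\beta+1$ nonzero entries.

Let $L=\{U^TMV:M\in K^{p\times q}\}$. For a set $E$ of cells, let $L_E$ be the subspace of matrices supported on $E$, and let $d(E)=\dim_KL_E$. For $N\subset S$ put
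\[
\delta(N)=d(N\cup Z)-d(Z)+d(N).
\]
This is the dimension of the space of vectors supported on $N$ in
\[
\mathcal L=\{(X'|_S,\Delta'|_S):X'\in L,\ \Delta'\in L_S\}\subset(K^2)^S.
\]

\begin{lemma}\label{lem:count}
Assume \eqref{eq:H}. After possibly exchanging users with items and reordering the rows, $\delta(N)<|N\setminus T|$ whenever $T\subsetneq N\subset S$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

The \emph{leading cell} of a nonzero vector in $(\C^2)^S$ is the first cell at which it is nonzero.

\begin{lemma}\label{lem:degenerate}
If all leading cells of a subspace $W\subset(\C^2)^S$ lie in $N$, then its $K$-span $W_K$ satisfies $\dim_K(W_K\cap\mathcal L)\le\delta(N)$.
\end{lemma}
\begin{proof}
Vectors of $W$ satisfy a system $\zeta_e=\sum_{e'<e}M_{ee'}\zeta_{e'}$, $e\in S\setminus N$, with constant $2\times2$ matrices $M_{ee'}$. Put $\kappa(i,j)=ni+j$. For $t\in\C\setminus\{0\}$, the substitution $u_i\mapsto t^{-ni}u_i$, $v_j\mapsto t^{-j}v_j$ is an automorphism of $K$. It fixes the system, and it maps $\mathcal L$ onto the space obtained by multiplying each cell $e$ by $t^{-\kappa(e)}$. Hence the solutions in $\mathcal L$ of
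\[
\zeta_e=\sum_{e'<e}t^{\kappa(e)-\kappa(e')}M_{ee'}\zeta_{e'},\qquad e\in S\setminus N,
\]
form a space whose dimension is the same for all $t\ne0$. The coefficients are polynomials in $t$, so this dimension is at most the one at $t=0$, which is $\delta(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Use the arrangement given by Lemma~\ref{lem:count} and go through $S$ in order. At a cell $e$, let $\ell_e\in\{0,1,2\}$ be the amount by which $X_e,Y_e$ increase the dimension of the rational span, modulo constants, of the entries of $X$ and $Y$ seen so far. Let $\tau_e$ be the amount by which $\xi_e=\exp X_e$ and $\eta_e=\exp Y_e$ increase the transcendence degree over $\C$ of the exponentials seen so far. Then $\tau_e\le\ell_e$. Put $N=\{e:\ell_e>0\}$.

We claim that $\tau_e<\ell_e$ for $e\in N\setminus T$. Let $F$ be the algebraic closure of the field generated over $\C$ by the earlier exponentials. Then
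\[
R(\eta_e)-R(\xi_e)=g_e\in F\setminus\{0\},
\]
so $\tau_e\le1$. Suppose $\ell_e=\tau_e=1$. Then both $\xi_e$ and $\eta_e$ are transcendental over $F$, and $\xi_e^{k}\eta_e^{l}\in F$ for some integers $(k,l)\ne(0,0)$. Both integers must be nonzero. We may therefore write $\xi_e=z^l$ and $\eta_e=cz^{-k}$, with $z$ transcendental over $F$ and $c\in F\setminus\{0\}$. This gives the identity
\[
R(cz^{-k})-R(z^l)=g_e\quad\text{in }F(z).
\]
For a rational function, add the constant terms of its Laurent expansions at $0$ and at $\infty$. This linear functional is unchanged by substituting $cz^j$ for $z$ when $j\ne0$. Applying it to the identity gives $0=2g_e$, a contradiction. The claim follows.

By \eqref{eq:ax}, with the entries of $(U,V)$ as variables, $\sum\ell_e\le\td_KK(X|_S,Y|_S)+\sum\tau_e$. Writing $\zeta=(X|_S,\Delta|_S)$, we conclude that
\[
|N\setminus T|\le\td_KK(\zeta).
\]
For $e\notin N$, the pair $\zeta_e$ is an affine function of the earlier pairs, with constant coefficients. These relations define an affine space $\zeta^0+W\subset(\C^2)^S$ in which all leading cells of $W$ lie in $N$. Thus $\zeta$ is a point of an affine space defined over $K$ with direction $W_K\cap\mathcal L$. By Lemma~\ref{lem:degenerate},
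\[
|N\setminus T|\le\td_KK(\zeta)\le\delta(N\cup T).
\]
Lemma~\ref{lem:count} now forces $N\subset T$.

Finally let $W'=W+\C\zeta^0$. Adding one vector adds at most one leading cell, so the leading cells of $W'$ lie in $T\cup\{e\}$ for some $e\in S\setminus T$. Lemma~\ref{lem:count} gives $\delta(T\cup\{e\})=0$, and so $W'_K\cap\mathcal L=0$. The intersection remains zero over any extension of $K$. Hence $\zeta=0$, contradicting $\Delta\ne0$.
\end{proof}

\subsection{Non-uniqueness for $\Theta<0$}
By symmetry assume $p\ge q\ge2$. Put $s=2p-m$ and $b=n-q-1\ge0$. The condition $\Theta<0$ reads
\begin{equation}\label{eq:below}
pb<sq.
\end{equation}
Since $q\le p$ and $s<p$, it implies $b+1\le\min(s,q)$. We shall make $B-A$ invisible to $m-p$ users and let it shift each of the other $p$ rows of the cost by a constant.

Call $(a,x)\in\R\times\R^n$ \emph{feasible} if $a>0$ and $f(x_j)+a<\sup f$ for all $j$. A feasible pair determines the vectors
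\[
y=f^{-1}(f(x)+a\one),\qquad P=f'(x),\qquad Q=f'(y).
\]
For fixed $a$, each $P_j$ is the same function of $x_j$, and likewise each $Q_j$.

\begin{lemma}\label{lem:free}
(i) For fixed $a$, the ratio $Q_j/P_j$ is not constant in $x_j$, and the linear span of the triples $(Q_j-P_j,Q_j,1)$, as $x_j$ varies, contains $(0,1,0)$.

(ii) Let $x(\theta),y(\theta)\in\R^n$ be linear in $\theta\in\R^k$. Let $\mathcal C$ be a connected analytic manifold of dimension $k+1-n$ contained in
\[
\{(\theta,a):a>0,\ f(y(\theta))-f(x(\theta))=a\one\},
\]
on which the $2n$ entries of $x$ and $y$ are $\Q$-independent. Suppose a polynomial in $l$ triples $(\theta^i,P^i,Q^i)$ vanishes on $\mathcal C^l$. Then it vanishes when the $\theta^i$ are arbitrary and the $(P^i,Q^i)$ come from arbitrary feasible pairs, unrelated to the $\theta^i$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:free}.
\end{proof}

\begin{lemma}\label{lem:base}
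There are $V\in\R^{q\times n}$ and $D\in\R^{s\times q}$ such that any $q$ columns of $V$ are linearly independent, any $q+1$ are affinely independent, and a manifold $\mathcal C$ as in Lemma~\ref{lem:free}(ii) exists for
\[
\theta=(w,z)\in\R^s\times\R^q,\qquad x=V^Tz,\qquad y=V^T(z+D^Tw).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:base}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $V,D,\mathcal C$ from Lemma~\ref{lem:base}. Any $p$ points $(w_i,z_i,a_i)$ of $\mathcal C$ give a solution of
\begin{equation}\label{eq:rows}
f\big((\tilde A+WD)V\big)-f(\tilde AV)-a\one^T=0,
\end{equation}
where $W$ has rows $w_i^T$, $\tilde A$ has rows $z_i^T$, and $a=(a_i)$. The differential of its $(i,j)$ entry with respect to $(\tilde A,D,a)$ is
\begin{equation}\label{eq:forms}
(Q_{ij}-P_{ij})\,\dot z_i^Tv_j+Q_{ij}\,w_i^T\dot Dv_j-\dot a_i .
\end{equation}
We show that these $pn$ linear forms are independent at some point of $\mathcal C^p$.

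Otherwise all $pn\times pn$ minors of their coefficient matrix vanish on $\mathcal C^p$. By Lemma~\ref{lem:free}(ii), they vanish for arbitrary $w_i$ and independently varying $x_{ij}$, with all $a_i$ fixed at a common value. Each minor is linear in each triple $(Q_{ij}-P_{ij},Q_{ij},1)$. So the minors still vanish when each triple is replaced by any vector in the span from Lemma~\ref{lem:free}(i). That span contains $(0,1,0)$, and hence also $(c,0,1)$ for some $c\ne0$.

Mark $b$ cells in each row, running cyclically through the first $q$ columns. By \eqref{eq:below}, no column receives more than $s$ marks. Use $(0,1,0)$ at the marked cells and $(c,0,1)$ elsewhere, and choose the $w_i$ so that any $s$ of them are independent. The marked forms $w_i^T\dot Dv_j$ are then independent. The $q+1$ unmarked forms of row $i$ are $c\dot z_i^Tv_j-\dot a_i$. They involve only the variables of that row, and they are independent by affine independence of the $v_j$. So some minor is nonzero, a contradiction.

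By the implicit function theorem, \eqref{eq:rows} has a solution $(\tilde A,D,a)$ with $a\neq0$ for every $(W,V)$ in a nonempty open set. Choose $(W_0,V_0)$ in this set with $W_0$ of rank $s$. Let $U_0=[I_p,U_0']$, where the $m-p=p-s$ columns of $U_0'$ form a basis of $\ker W_0^T$. For $U=[U_1,U_2]$ near $U_0$, project the columns of $W_0$ orthogonally onto $\ker(U_2^TU_1^{-T})$. This gives a matrix $W$ near $W_0$. For $V$ near $V_0$, solve \eqref{eq:rows} and put
\[
A=U_1^{-T}\tilde A,\qquad B=U_1^{-T}(\tilde A+WD).
\]
The first $p$ rows of $C(B)-C(A)$ equal $a\one^T\neq0$, and the other rows vanish. Thus \eqref{eq:collision} holds with $A\ne B$.
\end{proof}

\section{Conclusion}
For sigmoid and exponential kernels and almost all profiles, one entropic plan determines the interaction matrix beyond the line $mq+np=3pq+\max(p,q)$, and this fails before the line. We have not decided the boundary sizes, where $\Theta=0$, or where $\Theta>0$ and $(m-1)(n-1)=2pq$. The converse also excludes the case of a single feature. For polynomial kernels of even degree with $c\neq0$, Proposition~\ref{prop:poly} locates the threshold only up to a constant factor. Finding it exactly, and finding the best stability exponent $\vartheta$, are natural next questions.

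\appendix
\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

Let $\mathcal V\subset K^n$ be the row space of $V$. All maximal minors of $U$ and $V$ are nonzero. Hence the vectors of $\mathcal V$ supported on a set $J$ form a space of dimension $(|J|-\beta)_+$, and any $p$ rows of a matrix in $L$ span all its rows.

Since $g_{ij}=a_i+b_j$, the set $Z$ is a union of rectangles, called \emph{blocks}, with disjoint row sets and disjoint column sets. Suppose row $i$ contains $w_i$ cells of $Z$ and $n_i$ cells of $N\setminus T$. For $i\ge2$, let $\epsilon_i=1$ if $w_i=0$ and $\epsilon_i=0$ otherwise, and put
\[
x_i=(n_i+\epsilon_i+w_i-\beta)_+-(w_i-\beta)_+\le n_i,\qquad y_i=(n_i+\epsilon_i-\beta)_+ .
\]
On $L_{N\cup Z}$, requiring row $i$ to vanish outside $Z$ imposes at most $x_i$ linear conditions. On $L_N$, requiring it to vanish imposes at most $y_i$. We must show $\delta(N)<\sum n_i$, given $\sum n_i>0$.

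\subsection{A Block with at Least $q$ Columns or $p$ Rows}
By symmetry assume that a block has at least $q$ columns. Its rows vanish in $\Delta$, so $Z$ consists of $p-s$ full rows for some $1\le s<p$. Put one of them first. Each of the other $k=\alpha+s$ rows has $x_i=y_i\le n_iq/(n-1)$. Now $d(N)$ is at most the sum of $y_i$ over any $s$ of these rows, and $d(N\cup Z)-d(Z)$ is at most the sum over any $\min(k,p)$ of them. Averaging gives
\[
\delta(N)\le\Big(1+\frac{\min(k,p)-\alpha}{k}\Big)\frac q{n-1}\sum n_i .
\]
If $\alpha>p$, the first factor is less than $1\le(n-1)/q$. Otherwise it is at most $2-\alpha/p$, which is less than $(n-1)/q$ by \eqref{eq:H}.

\medskip
From now on every block has fewer than $p$ rows and fewer than $q$ columns. Exchange the two sides if necessary so that $\beta/q\ge\alpha/p$. With $r=\alpha-1$ and $h=q-\beta$, the inequalities \eqref{eq:H} become
\begin{equation}\label{eq:H2}
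(r+1)q>p(h+1),\qquad rq>ph,\qquad r(q+\beta-1)>p(h+1).
\end{equation}
The first inequality of \eqref{eq:H} also gives $2\beta-1>q$, that is, $\beta\ge h+2$. We shall bound $\delta(N)$ by a sum $\sum\Lambda_i$ such that
\begin{equation}\label{eq:goal}
\Lambda_i=0\ \text{ if }n_i=0,\qquad \Lambda_i<n_i\ \text{ if }n_i>0.
\end{equation}
Call a block \emph{wide} if it has more than $\beta$ columns. Since $n<3\beta$, at most two blocks are wide.

\subsection{No Wide Block}
Averaging over the $p$-subsets of $\{2,\dots,m\}$, we may take $\Lambda_1=0$ and $\Lambda_i=p(x_i+y_i)/(m-1)$ for $i\ge2$. This is convex in $n_i$ and vanishes at $0$. It suffices to check the largest value $n_i=n-w_i-\epsilon_i$, where we need
\[
p(2q-w_i)<(m-1)(n-w_i-\epsilon_i).
\]
For $w_i=0$ this is the third inequality of \eqref{eq:H}. With $\epsilon_i$ dropped, the inequality is affine in $w_i$ and holds at $0$. It holds at $\beta$ by the second inequality of \eqref{eq:H}. So it holds for $1\le w_i\le\beta$.

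\subsection{One or Two Wide Blocks}
Write the wide blocks as $I_c\times J_c$, with $|J_c|=\beta+t_c$ and $t_1\ge t_2$. If there is only one, set $I_2=J_2=\emptyset$ and $t_2=0$. Arrange that $1\in I_1$, and put
\[
t_0=h-t_1-t_2\ge0,\qquad q'=\beta+t_0,\qquad k=|I_1|-1,\qquad m'=m-|I_1|=p+r-k.
\]
Note that $1\le t_1<h$. If $t_2>0$, every other block has at most $t_0$ columns. Let $e_{ic}$ be the dimension of the space of vectors in $\mathcal V$ supported on $\{j\in J_c:(i,j)\in N\}$. Then $e_{ic}\le\min(y_i,t_c)$ for $i\ge2$. Also $e_{12}\le(n_1+1-\beta)_+$, because $g_{1j}$ is constant on $J_2$.

\paragraph{A dimension bound.}
Let $I\subset\{2,\dots,m\}$ have $p$ elements. Let $I'$ be disjoint from $I\cup I_1$, with $|I'|+|I\setminus I_1|=\min(p,m')$. We claim that
\begin{equation}\label{eq:dim}
d(N\cup Z)-d(Z)\le\sum_{i\in I}x_i+\sum_{i\in I'}e_{i1}+\sum_{i\notin I\cup I_2}e_{i2}.
\end{equation}
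For $M\in L_{N\cup Z}$, first require the rows in $I$ to vanish outside $Z$. Each of these rows is then zero or a vector of $\mathcal V$ supported on $J_1$ or on $J_2$. They span all rows, so $M=M_1+M_2$, where $M_c\in L$ is supported on the columns $J_c$. Next require the rows of $M_1$ in $I'$ to vanish. Then $M_1$ vanishes either on $p$ rows or on all rows outside $I_1$, so $M_1\in L_Z$. Finally require the rows of $M_2$ outside $I\cup I_2$ to vanish, so that $M_2\in L_Z$. Counting conditions proves \eqref{eq:dim}.

\paragraph{Averaging.}
Put
\[
\omega_1=\frac{h-t_1}{q'},\qquad \omega=\frac{r-k\omega_1}{m'},\qquad \sigma=\omega-\frac{(r-k)_+}{m'},\qquad \rho=\frac{p-k}{m'}.
\]
Since $h(t_1+t_2)\le qt_1$, we have $0<\omega_1\le h/q$. Then \eqref{eq:H2} and $k<p$ give $0<\omega<1$. Choose $|I\cap I_1|$ by rounding $k(1-\omega_1)$ at random to a neighboring integer, keeping its mean. Then choose $I$ and $I'$ uniformly subject to their constraints. A row of $I_1\setminus\{1\}$ is omitted from $I$ with probability $\omega_1$. A row outside $I_1$ is omitted from $I$ with probability $\omega$ and lies in $I'$ with probability $\sigma$.

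To bound $d(N)$, sum $y_i$ over $I_1\setminus\{1\}$ and over $p-k$ uniformly chosen rows outside $I_1$. Taking expectations gives $\delta(N)\le\sum\Lambda_i$, where $\Lambda_1=(n_1+1-\beta)_+$ and
\begin{align*}
\Lambda_i&=(1-\omega_1)n_i+y_i+\omega_1\min(y_i,t_2), && i\in I_1\setminus\{1\},\\
\Lambda_i&=(1-\omega)n_i+\rho y_i+\sigma\min(y_i,t_1), && i\in I_2,\\
\Lambda_i&=(1-\omega)x_i+\rho y_i+\sigma\min(y_i,t_1)+\omega\min(y_i,t_2), && i\notin I_1\cup I_2.
\end{align*}
Condition \eqref{eq:goal} holds for row $1$ and for rows with $y_i=0$. In all other rows, $n_i=\beta+y_i-\epsilon_i$ and $0<y_i\le q-w_i$.

\paragraph{Rows in $I_1$.}
Here $n_i-\Lambda_i=\omega_1(\beta+(y_i-t_2)_+)-y_i$. This decreases in $y_i$ and vanishes at the largest value $y_i=h-t_1$. It becomes strictly positive if $\omega_1$ is increased slightly, with $\omega$ and $\sigma$ adjusted accordingly. A small enough increase preserves the finitely many strict inequalities proved next.

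\paragraph{Rows outside $I_1$ with $y_i\le t_1$.}
Expanding the definitions gives
\begin{equation}\label{eq:end}
m'\big[\omega(q-t_2)-\rho(h-t_2)-\sigma t_1\big]=rq-ph+(k-r)_+t_1+(p-k-r)t_2>0.
\end{equation}
Indeed, the middle expression is at least $rq-ph+(p-2r)t_2$. This is positive by \eqref{eq:H2} if $p\ge2r$, and by $q>2h$ otherwise. Rewrite \eqref{eq:end} as $\rho(h-t_2)<\omega q'+(\omega-\sigma)t_1$ and multiply by $t_1/(h-t_2)\le1$. Since $q't_1\le\beta(h-t_2)$, we get $(\rho+\sigma)t_1<\omega(\beta+t_1)$. Hence
\[
(\rho+\sigma)y_i<\omega(\beta+y_i)\qquad\text{for }0<y_i\le t_1.
\]
If $w_i>t_0$, then $\epsilon_i=0$, and either $i\in I_2$ or $t_2=0$. So this inequality gives $\Lambda_i<n_i$. If $w_i\le t_0$, then $x_i=y_i+w_i$ and
\[
\Lambda_i\le y_i+w_i+t_1+t_2\le y_i+h<y_i+\beta-1\le n_i .
\]

\paragraph{Rows outside $I_1$ with $y_i\ge t_1$.}
In this range $n_i-\Lambda_i$ is affine in $y_i$, so it remains to check $y_i=q-w_i$. For $i\in I_2$ the required inequality is \eqref{eq:end}. For the other rows, expansion gives
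\[
m'(n_i-\Lambda_i)=rq-ph+(k-r)_+t_1+r(\beta-w_i-t_2)-\epsilon_im'.
\]
This is positive if $\epsilon_i=0$, since $w_i+t_2\le\beta$. If $\epsilon_i=1$, it is at least
\[
G=r(q+\beta-1-t_2)-p(h+1).
\]
We finish by showing $G>0$.
\begin{itemize}
\item If $t_2=0$, this is the third inequality of \eqref{eq:H2}.
\item If $h\ge3$, then $t_2\le\lfloor h/2\rfloor\le h-2$, so $(h-1)\beta\ge h^2\ge h(t_2+2)$. This says $h(\beta-1-t_2)\ge q$. Hence $hG\ge(h+1)(rq-ph)>0$.
\item If $h=2$ and $t_2=1$, then $q\ge6$ and $G=r(2q-4)-3p$. For $r\ge3$ we have $G\ge(r+1)q-3p>0$. For $r\in\{1,2\}$, the inequality $2p<rq$ gives $2p\le r(q-1)$, so $2G\ge r(q-5)>0$.
\end{itemize}
This proves \eqref{eq:goal} and the lemma. \qed

\section{Proof of Lemma~\ref{lem:free}}\label{app:free}

(i) Drop the index $j$. An admissible function is not affine, so $P$ and $Q$ are nonconstant. We claim that no identity $Q-c=\kappa(P-c)$ holds with constants $c,\kappa$. In such an identity $\kappa\neq0$. The points $(f(t),f'(t)-c)$ are rationally parametrized by $e^t$, so they lie on an irreducible algebraic curve $\sum_lF_l(\xi)\eta^l=0$. The identity makes this curve invariant under $(\xi,\eta)\mapsto(\xi+a,\kappa\eta)$. Thus $\kappa^lF_l(\xi+a)=c'F_l(\xi)$ for a constant $c'$ and all $l$. Comparing leading coefficients shows that each polynomial $F_l$ is periodic, hence constant. Then $f'$ is constant, a contradiction.

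Taking $c=0$ shows that $Q/P$ is nonconstant. If $(0,1,0)$ were outside the span, there would be an identity $Q=c_1(Q-P)+c$, that is, $(1-c_1)(Q-c)=-c_1(P-c)$. For $c_1=1$ this makes $P$ constant, and otherwise it contradicts the claim.

(ii) Take $k+1-n$ of the functions $\theta,a$ as local coordinates on $\mathcal C$. By \eqref{eq:ax}, the field $\C(\theta,a,e^x,e^y)$ has transcendence degree at least $(k+1-n)+2n$. Each $e^{y_j}$ is algebraic over $\C(a,e^{x_j})$. So the $k+1+n$ functions $\theta$, $a$ and $\xi=e^x$ are algebraically independent on $\mathcal C$. The same then holds for their $l$ copies on $\mathcal C^l$.

Regard the given polynomial as a function $H$ of free variables $(\theta^i,a^i,\xi^i)$, with each $(a^i,\log\xi^i)$ feasible. This domain is open and connected, because feasibility is a convex condition on $(a,f(x))$. The function $H$ is analytic and algebraic on it. Suppose $H\not\equiv0$, and clear denominators in its minimal polynomial. The constant coefficient is a nonzero polynomial in the $(\theta^i,a^i,\xi^i)$ that vanishes wherever $H$ does. It therefore vanishes on $\mathcal C^l$, contradicting algebraic independence. \qed

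\section{Proof of Lemma~\ref{lem:base}}\label{app:base}

Let $V_1,\dots,V_q\in\R^n$ be the rows of $V$. We first apply Lemma~\ref{lem:free}(ii) with $\theta=V$, $x=V_2$ and $y=V_1+V_2$. The solution set $\mathcal C_0$ is a connected analytic manifold of dimension $qn+1-n$, whose coordinates are a feasible pair $(a,x)$ and $V_3,\dots,V_q$. Since $\partial y_j/\partial x_j=P_j/Q_j$ is nonconstant, the entries of $x$ and $y$ are $\Q$-independent on $\mathcal C_0$.

For nonzero $(c,d)\in\Q^n\times\Q^n$, consider the linear system
\begin{equation}\label{eq:square}
(Q_j-P_j)\dot x_j+Q_j\dot\delta_j=\dot a\quad(1\le j\le n),\qquad c^T\dot x+d^T\dot\delta=0,
\end{equation}
where $\dot x=\sum_{l\le q}\dot z_lV_l$ and $\dot\delta=\sum_{l\le b+1}\dot w_lV_l$. It has $n+1$ equations in the $n+1$ unknowns $(\dot z,\dot w,\dot a)$. Its determinant $H_{c,d}$ is a polynomial in $(V,P,Q)$.

By Lemma~\ref{lem:free}(i), we can fix a feasible pair for which the numbers $r_j=Q_j/(Q_j-P_j)$ are finite, distinct and irrational. We claim that $H_{c,d}\ne0$ for some $V$. A left null vector $(\omega,\tau)$ of \eqref{eq:square} satisfies $\one^T\omega=0$, so it ranges over a projective space of dimension $n-1$. With
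\[
\phi_j=(Q_j-P_j)\omega_j+\tau c_j,\qquad \chi_j=Q_j\omega_j+\tau d_j,
\]
it also satisfies $\phi\perp V_1,\dots,V_q$ and $\chi\perp V_1,\dots,V_{b+1}$. There are three cases.
\begin{itemize}
\item If $\phi$ and $\chi$ are independent, these are $q+b+1=n$ independent linear conditions on $V$.
\item If $\phi\ne0$ and $\chi=t\phi$, they are $q\ge2$ conditions. Such $(\omega,\tau)$ form a projective set of dimension at most $1$. Indeed, each $t\notin\{r_j\}$ allows at most one point, and each $t=r_j$ allows at most a line.
\item If $\phi=0$, then $\tau\ne0$ and there is at most one projective point. Here $\chi_j=\tau(d_j-r_jc_j)$, so $\chi\ne0$, and there is at least one condition.
\end{itemize}
In each case the number of conditions exceeds the dimension of the semialgebraic set of candidate null vectors. So the matrices $V$ admitting a null vector form a set of dimension less than $qn$, which proves the claim.

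By Lemma~\ref{lem:free}(ii), no $H_{c,d}$ vanishes identically on $\mathcal C_0$. Neither do the determinants expressing linear and affine independence of the columns of $V$. These are countably many analytic functions, so there is a point $(V,a)\in\mathcal C_0$ at which all of them are nonzero.

Fix this $V$. Let $D\in\R^{s\times q}$ have $I_{b+1}$ in its upper left corner and zeros elsewhere. Take $w$ to be the first coordinate vector of $\R^s$ and $z$ the second coordinate vector of $\R^q$. Then $(w,z,a)$ solves
\[
f\big(V^T(z+D^Tw)\big)-f(V^Tz)=a\one.
\]
The first $n$ equations of \eqref{eq:square} are the linearization of this system, restricted to $\dot w_l=0$ for $l>b+1$. They have rank $n$. So near this point the solution set is a connected analytic manifold $\mathcal C$ of dimension $s+q+1-n$. A nonzero solution of these $n$ equations is tangent to $\mathcal C$, and it satisfies $c^T\dot x+d^T\dot\delta\ne0$ for every nonzero rational $(c,d)$. Since $\dot y=\dot x+\dot\delta$, the entries of $x$ and $y$ are $\Q$-independent on $\mathcal C$. \qed

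\end{document}
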